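\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate,1]{(a)}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cB}{\mathcal B}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Cutoff and a Rayleigh law for the mixing time of\\ node2vec random walks on household models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The parameters of the node2vec random walk are meant to control how quickly it explores a network. We determine their effect on the mixing time on random household models with bounded regular communities. For all positive parameters and from every starting edge, the walk has cutoff at time $T\log n$, where $T$ is given by a formula in terms of effective conductances. We then prove a Rayleigh monotonicity law for the entropy in this formula. For clique households with any mixture of sizes, it implies that $T$ strictly increases with the in-out parameter $q$ whenever the return parameter satisfies $p\ge1/2$, and strictly decreases with $p$ whenever $q\le1$. As $q\to0$, the constant $T$ tends to the best value possible for any uniform sampler that moves along edges, whatever its memory. The monotonicity depends on the communities: it can fail once a perfect matching is removed from each clique.
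\end{abstract}

\noindent\textbf{Keywords:} node2vec, random walks, mixing time, cutoff, household models, electrical networks

\section{Introduction}
Many algorithms learn about a network by running random walks on it, and a little memory can improve such walks considerably. The best understood example is the non-backtracking random walk. It mixes faster than the simple random walk on regular expanders~\cite{ABLS} and on sparse random graphs with minimum degree three~\cite{LS,BLP}.

The node2vec random walk~\cite{GL} also takes triangles into account. Its return parameter $p$ penalizes backtracking, and its in-out parameter $q$ penalizes steps that leave the neighborhood of the previous node. The walk is used on the understanding that large $p$ and small $q$ give fast, global exploration. Meng and Masuda~\cite{MM} found numerical support for this. Rigorous results in which triangles matter are recent. Schroeder and Stegehuis~\cite{SS} computed the stationary distribution on household models, and asked for the mixing time, since the walks used in practice are short.

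Answering this question involves two problems. The first is to find the mixing time. The second is to find out how it depends on the parameters, which does not follow from the first. On a sparse random graph the mixing time is governed by the entropy of a walk on a random tree, and this entropy has in general no closed form. Even the single comparison between the simple and the non-backtracking walk was left open in~\cite{BLPS} and settled in~\cite{BLP}. There is also no general comparison principle for total variation mixing. Bounded changes of conductances can change the order of the mixing time~\cite{DP}, and increasing a jump rate can move a walk further from equilibrium~\cite{LW}.

In this paper we address both problems. We prove cutoff for all positive parameters, and show that a community enters the mixing time only through its stationary weight and one matrix, which acts as the response matrix of an electrical network. We then show that the entropy obeys a version of Rayleigh's monotonicity law. This allows us to compare mixing times that we cannot compute. It confirms the usual interpretation of $p$ and $q$ on clique households in a wide range of parameters. We also show that this interpretation can be wrong for communities that are almost cliques.

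\subsection{Notation}
For a graph $G=(V,E)$, let $\bar E$ be the set of directed edges. The target of $e\in\bar E$ is $e(1)$, and its reversal is $-e$. We write $I$ for the identity matrix and $J$ for the all-ones matrix. A \emph{Laplacian} is a symmetric matrix with nonpositive off-diagonal entries whose kernel consists of the constant vectors. Positive constants $c,C$ may change from line to line and never depend on $n$. An event holds with high probability (w.h.p.) if its probability tends to one as $n\to\infty$.

\subsection{Organization of the paper}
Section~\ref{sec:walk} defines the walk. Section~\ref{sec:main} describes the graphs and states the results. In Section~\ref{sec:ex} we apply the two general theorems to specific communities and prove the monotonicity in the parameters. Sections~\ref{sec:cutoff} and~\ref{sec:ray} prove the general theorems.

\section{node2vec random walks}\label{sec:walk}
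\begin{definition}[node2vec random walk]
Let $\alpha,\beta,\gamma>0$. The node2vec random walk $(X_i)$ moves from $v$ to a neighbor $v'$ according to
\begin{equation}\label{eq:def}
\PP(X_{i+1}=v'\mid X_i=v,X_{i-1}=u)\propto
\begin{cases}\alpha&\text{if }v'=u,\\ \beta&\text{if }\{u,v'\}\in E,\\ \gamma&\text{otherwise.}\end{cases}
\end{equation}
\end{definition}
Only the ratios of the parameters matter. The parametrization of~\cite{GL} is $(\alpha,\beta,\gamma)=(1/p,1,1/q)$. The process $\bar X_i=(X_{i-1},X_i)$ is a Markov chain on $\bar E$, in general not reversible. We denote its transition matrix by $P$, its stationary distribution by $\bar\pi$, and the law of $e(1)$ under $\bar\pi$ by $\pi$. The distance to equilibrium from $e\in\bar E$ is
\[
d_e(t)=\|P^t(e,\cdot)-\bar\pi\|_{\rm TV}.
\]
The simple random walk has $\alpha=\beta=\gamma$, and the non-backtracking walk is the boundary case $\alpha=0$, $\beta=\gamma$. The following comparison of these two points of the parameter space is the result closest to ours.

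\begin{theorem}[Ben-Hamou, Lubetzky and Peres~\cite{BLP}]\label{thm:blp}
On the configuration model with i.i.d.\ degrees that are at least three and have exponential tails, w.h.p.\ the simple and the non-backtracking walk have cutoff at constant multiples of $\log n$. The constant is strictly smaller for the non-backtracking walk.
\end{theorem}

\section{Main results on household graphs}\label{sec:main}
\begin{definition}[Regular community]
A regular community is a finite connected simple graph $H$ with $k_H\ge3$ half-edges attached to its nodes, called \emph{arms}, such that all nodes have the same degree $d_H$ when arms are counted.
\end{definition}
This includes the automorphic communities of~\cite{SS} of size at least three, which are vertex-transitive and have one arm per node. The main example is the clique $C_k$ with one arm per node. A single node with $d\ge3$ arms is also a regular community, so the ordinary configuration model is included.

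\begin{definition}[Random household model]
Fix a finite set $\cH$ of regular communities. Take $n$ communities, of which $n_H$ have type $H\in\cH$, where $n_H/n\to\nu_H>0$ and the total number of arms is even. The household model $G$ is obtained by pairing the arms uniformly at random. Contracting each community gives the \emph{universe graph} $G'$, which we condition to be simple. If $\beta\neq\gamma$ and some node has several arms, we also condition $G'$ to be triangle-free.
\end{definition}
The conditioning ensures that only triangles inside communities affect the walk. We say that $e\in\bar E$ lies in the community of $e(1)$. If this community has type $H$ and $\triangle_e$ of its triangles contain $e$, put
\[
w(e)=1+\frac{(\beta-\gamma)\triangle_e}{\alpha+(d_H-1)\gamma}.
\]
In particular $w=1$ on arms. The normalizing constant in~\eqref{eq:def} is $(\alpha+(d_H-1)\gamma)w(e)$. Hence $w>0$ and
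\begin{equation}\label{eq:rev}
w(e)=w(-e),\qquad w(e)P(e,f)=w(f)P(-f,-e).
\end{equation}
Summing over $e$ shows that $\bar\pi\propto w$. A community $H$ with $\triangle_H$ triangles has total weight
\[
m_H=|H|d_H+\frac{6(\beta-\gamma)\triangle_H}{\alpha+(d_H-1)\gamma},\qquad\text{and we set}\quad\bar m=\sum_{H\in\cH}\nu_Hm_H .
\]
For an automorphic community, $m_H/k_H$ is the mean sojourn time $\E[\tau^{(H)}]$ of~\cite{SS}. The mixing time also depends on where a sojourn ends.

\begin{definition}[Response matrix]
Let $S_H(a,b)$ be the probability that the walk, having entered $H$ through arm $a$, first leaves it through arm $b$. The response matrix of $H$ is
\[
L_H=2(I-S_H)(I+S_H)^{-1}.
\]
\end{definition}
The matrix $S_H$ is stochastic with positive entries, and reversing paths with~\eqref{eq:rev} shows that it is symmetric. So $L_H$ is positive semidefinite, and its kernel consists of the constants. In what follows, $L=(L_H)_{H\in\cH}$ may be any family with these two properties.

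A \emph{tree of communities} is a graph built from communities with types in $\cH$ in which all arms are paired and the universe graph is a tree. Cutting it at a pair of arms gives two \emph{branches}. A branch $\omega$ thus consists of a community $H$, a root arm $a$, and a branch $\omega_b$ attached to each arm $b\neq a$. Its \emph{conductance} is defined by
\begin{equation}\label{eq:rec}
\kappa(\omega)=\min\Big\{V^\top L_HV+\sum_{b\ne a}\kappa(\omega_b)V_b^2:\ V\in\mathbb R^{k_H},\ V_a=1\Big\}.
\end{equation}
By Lemma~\ref{lem:kappa}, exactly one function on branches solves~\eqref{eq:rec} and lies between two positive constants. For a community of type $H$ in a tree of communities, let $\kappa_a$ be the conductance of the branch attached to its arm $a$. For $a\neq b$ put
\[
D=\diag(\kappa_a),\quad \Gamma=(L_H+D)^{-1},\quad \Theta_{ab}=\kappa_a\Gamma_{ab}\kappa_b,\quad \Theta_a=\sum_{b\ne a}\Theta_{ab},\quad Q_{ab}=\frac{\Theta_{ab}}{\Theta_a}.
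\]
The numbers $\Theta_{ab}$ are positive for Laplacians, and also for response matrices (Lemma~\ref{lem:tree}).

In a \emph{random branch}, the first community has type $H$ with probability proportional to $\nu_Hk_H$, the root arm is uniform, and the $\omega_b$ are independent random branches.

\begin{definition}[Entropy flow]
Attach independent random branches to all arms of a community whose type has law $\nu$. The entropy flow of $L$ is
\[
\cI(L)=-\E\sum_{a\ne b}\Theta_{ab}\log Q_{ab}.
\]
\end{definition}

Our first result gives the mixing time.

\begin{theorem}[Cutoff]\label{thm:cutoff}
Let $\alpha,\beta,\gamma>0$, let $L$ be the family of response matrices, and set
\[
T=T(\alpha,\beta,\gamma)=\frac{\bar m}{\cI(L)}.
\]
If $t_n/\log n\to\theta\in(0,\infty)$, then in probability
\[
\min_{e\in\bar E}d_e(t_n)\to1\quad\text{if }\theta<T,\qquad \max_{e\in\bar E}d_e(t_n)\to0\quad\text{if }\theta>T.
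\]
The same holds for the distance between the law of $X_{t_n}$ and $\pi$.
\end{theorem}

The second result says that making communities conduct better cannot reduce the entropy flow, even when different types are changed by different factors.

\begin{theorem}[Rayleigh law]\label{thm:ray}
Let every $L_H$ be a Laplacian and let $\sigma_H>0$. Then
\[
\min_H\sigma_H\ \le\ \frac{\cI\big((\sigma_HL_H)_{H\in\cH}\big)}{\cI(L)}\ \le\ \max_H\sigma_H .
\]
\end{theorem}

Together they describe the influence of the parameters.

\begin{theorem}[Monotonicity]\label{thm:mono}
\leavevmode
\begin{enumerate}
\item Suppose that all communities are cliques. Then $T$ is strictly increasing in $\alpha$ on the region $\beta\le\gamma$, and strictly decreasing in $\gamma$ on the region $\alpha\le\max\{2\beta,\gamma\}$. If the cliques have equal size, both statements hold for all positive parameters.
\item For cliques with size frequencies $\nu_k$ and all positive parameters,
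\[
T>T_*:=\frac{2\sum_k k\nu_k}{\sum_kk\nu_k\log(k-1)},\qquad\text{and}\qquad\lim_{\gamma\to\infty}T=T_* .
\]
\item For arbitrary regular communities and $\beta=\gamma$, the constant $T$ is strictly increasing in $\alpha$.
\end{enumerate}
\end{theorem}

In terms of $p$ and $q$, part (a) says that $T$ decreases with $p$ when $q\le1$ and increases with $q$ when $p\ge\min\{1/2,q\}$. This covers every walk for which outward steps have the largest weight. In Section~\ref{sec:ex} we show that no uniform sampler beats $T_*$, that $T$ is not monotone in $\beta$ alone, and that (a) fails for other automorphic communities.

\paragraph{Relation to previous work.}
The papers~\cite{SS,ABSS} treat stationarity, reversibility and recurrence of node2vec walks with $\beta\ne\gamma$, but not mixing times. Relation~\eqref{eq:rev} is the directed detailed balance that Avena, Bet, Schroeder and Stegehuis~\cite{ABSS} proved for regular graphs. Following Hermon~\cite{Her}, they use it to study recurrence through an auxiliary reversible chain. Our passage from $S_H$ to $L_H$ is the classical conversion of a scattering matrix into an admittance matrix in circuit theory.

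Cutoff at an entropic time is known for the simple and non-backtracking walks on configuration models~\cite{LS,BLPS,BS,BLP}, and for related randomly permuted chains~\cite{Dub}. For the simple random walk, cutoff on household models is contained in the theorem of Hermon, Sly and Sousi~\cite{HSS}. Several of these works allow unbounded degrees or identify the cutoff window, which we do not. Our proof of Theorem~\ref{thm:cutoff} follows their general plan of combining concentration of entropy with expansion. It generates several walks together with the graph, as in~\cite{BCS}.

Conductance formulas for the speed and harmonic measure on Galton--Watson trees appear in~\cite{LPP,GMPV}, and the description of entropy by the Green metric in~\cite{BHM}. Monotonicity in the jump rates on Coxeter groups is studied in~\cite{LW}. To our knowledge Theorems~\ref{thm:ray} and~\ref{thm:mono} are new even for the ordinary configuration model. There, for bounded degrees, Theorem~\ref{thm:mono}(c) gives monotonicity over all $\alpha>0$, where Theorem~\ref{thm:blp} compares two values.

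\section{Examples and Applications}\label{sec:ex}
In this section we normalize $\gamma=1$. Decreasing $\gamma$ then means multiplying $\alpha$ and $\beta$ by a common factor, and a dot denotes the corresponding derivative $\alpha\partial_\alpha+\beta\partial_\beta$.

\subsection{Clique communities}
For $k\ge3$ put $x=\alpha+(k-2)\beta$, $y=(k-1)\beta$ and
\[
f_k=\frac{1+\beta}{1+y}-\frac1{1+x}=\frac{\alpha+\beta x}{(1+x)(1+y)}.
\]
\begin{lemma}\label{lem:clique}
We have $L_{C_k}=r_k^{-1}(I-J/k)$ and $m_{C_k}=k\tau_k$, where
\[
r_k=\frac{\alpha+k-1}{k}(1+f_k)-\frac12,\qquad \tau_k=2+\frac{(k-2)(\alpha+y)}{\alpha+k-1}.
\]
\end{lemma}
Thus a clique responds like a star of $k$ resistors of resistance $r_k$. The value of $\tau_k$ agrees with~\cite{SS}.

\begin{proof}
The formula for $m_{C_k}$ follows from $d_{C_k}=k$ and $\triangle_{C_k}=\binom k3$. Let $\varphi$ be a function with sum zero on the clique, and let $g(u,v)$ be the expected value of $\varphi$ at the exit node, starting from the inner edge $(u,v)$. It is the unique solution of
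\[
(1+x)g(u,v)=\varphi(v)+\alpha g(v,u)+\beta\sum_{v'\ne u,v}g(v,v').
\]
The function $A\varphi(u)+B\varphi(v)$ solves this if $(1+x)A=(\alpha-\beta)B$ and $(1+x+\beta)B=1+xA$, which gives $1/B=(1+y)(1+f_k)$. The first step after entering gives $S_{C_k}\varphi=\lambda\varphi$ with
\[
\lambda=\frac{\alpha+(k-1)A-B}{\alpha+k-1},\qquad\text{so that}\qquad 1-\lambda=\frac{k(1+y)B}{\alpha+k-1}.
\]
Hence $(1+\lambda)/(2(1-\lambda))=r_k$.
\end{proof}

If all cliques have size $k$, then~\eqref{eq:rec} is the series-parallel law $1/\kappa=r_k+(r_k+1/\kappa)/(k-1)$. So $\kappa=(k-2)/(kr_k)$. Moreover $Q_{ab}=1/(k-1)$, and $\Theta_a=\kappa/2$ by~\eqref{eq:diag} below. Therefore
\begin{equation}\label{eq:single}
T=\frac{2k\,r_k\tau_k}{(k-2)\log(k-1)}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:mono}(a) and (b)]
By Theorem~\ref{thm:ray} and Lemma~\ref{lem:clique}, any two choices of the parameters satisfy
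\begin{equation}\label{eq:compare}
\min_k\frac{\tilde r_k}{r_k}\le\frac{\tilde T}{T}\cdot\frac{\sum_kk\nu_k\tau_k}{\sum_kk\nu_k\tilde\tau_k}\le\max_k\frac{\tilde r_k}{r_k}.
\end{equation}
Every $r_k$ is strictly increasing in $\alpha$. Also $\tau_k=k+(k-1)(k-2)(\beta-1)/(\alpha+k-1)$ is nondecreasing in $\alpha$ when $\beta\le1$. This proves the first claim.

By~\eqref{eq:compare}, $\log T$ is locally Lipschitz, and along each ray from the origin we have almost everywhere
\[
\dot T/T\ge\min_k\dot r_k/r_k+\min_k\dot\tau_k/\tau_k.
\]
Since $\tau_k\ge2+\alpha/(\alpha+2)$,
\[
\frac{\dot\tau_k}{\tau_k}=\Big(1-\frac2{\tau_k}\Big)\frac{k-1}{\alpha+k-1}\ge\frac{2\alpha}{(3\alpha+4)(\alpha+2)}.
\]
Furthermore
\begin{equation}\label{eq:fdot}
\dot f_k=\frac{\alpha+2\beta x+\beta x\big(\beta+(k-2)(2\beta-\alpha)\big)}{(1+x)^2(1+y)^2}\ge-\frac{\alpha(xy-1)}{(1+x)^2(1+y)^2}.
\end{equation}
If $\alpha\le2\beta$, then $\dot f_k>0$, hence $\dot r_k>0$ and $\dot T>0$.

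Now let $\alpha\le1$. With $z=\sqrt{xy}$ we have $(1+x)(1+y)\ge(1+z)^2$ and $(z-1)/(1+z)^3\le1/27$, so~\eqref{eq:fdot} gives $\dot f_k\ge-\alpha/27$. Put $u=(\alpha+k-1)/k$. Then $1-u\le1/k$ and $r_k\ge u-1/2$, so
\[
\dot r_k\ge\alpha\Big(\frac1k-\frac u{27}\Big)\ge-\frac{2\alpha}{27}\Big(u-\frac12\Big)\ge-\frac{2\alpha}{27}r_k .
\]
It follows that $\dot T/T\ge2\alpha/21-2\alpha/27>0$.

For equal sizes,~\eqref{eq:single} shows that $T$ is a constant multiple of $FM$, where
\[
F=1+f_k-\frac{k}{2(\alpha+k-1)}\ge\frac14,\qquad M=2(k-1)+k\alpha+(k-2)y .
\]
Both factors increase strictly with $\alpha$. By~\eqref{eq:fdot} and $\alpha\le x$ we have $\dot F\ge\dot f_k\ge-x^2/(4(1+x)^2)$. Also $\dot M=M-2(k-1)\ge(k-1)x$. Hence
\[
\frac{\dot T}{T}\ge\frac{x}{x+2}-\frac{x^2}{(1+x)^2}>0 .
\]

For (b), note that $\tau_k>2$ and $r_k>(k-2)/(2k)$, and that these bounds are the limits as $\alpha,\beta\to0$. For stars with resistances $(k-2)/(2k)$, the constant $\kappa\equiv2$ solves~\eqref{eq:rec}, whatever the sizes. Then $\Theta_a=1$ and $Q_{ab}=1/(k-1)$, so the entropy flow is $\sum_kk\nu_k\log(k-1)$. Both claims now follow from Theorem~\ref{thm:ray}.
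\end{proof}

\subsection{Walks that ignore triangles}
\begin{proof}[Proof of Theorem~\ref{thm:mono}(c)]
Let $\beta=1$, fix $H$, and put $d=d_H$ and $r=(2\alpha+d-2)/(2d)$. Given a function $\varphi$ on the arms, let $g(e)$ be the expected value of $\varphi$ at the exit arm for the walk started from $e$, with $g=\varphi$ on outgoing arms. At a node $v$, let $g^+$ list the values of $g$ on the edges leaving $v$, and $g^-$ the values on their reversals. Then
\[
g^-=\frac{(\alpha-1)I+J}{\alpha+d-1}\,g^+ .
\]
With $V=(g^++g^-)/2$ this becomes $g^+-g^-=r^{-1}(I-J/d)V$.

Assign the potentials $V$ to the midpoints of the edges at $v$, and their average to $v$. On an inner edge, $V$ does not depend on the endpoint from which it is computed, while $g^+-g^-$ changes sign. So Ohm's and Kirchhoff's laws hold in the network in which every half-edge of $H$ has resistance $r$. At the free ends of the arms, the potentials are $(I+S_H)\varphi/2$ and the incoming currents are $(I-S_H)\varphi$. Hence $L_H$ is the Schur complement of the Laplacian of this network onto these ends. It is therefore a Laplacian, and $rL_H$ does not depend on $\alpha$. Since $m_H=|H|d$ is constant and $r$ increases strictly with $\alpha$ for every type, Theorem~\ref{thm:ray} gives the claim.
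\end{proof}

\subsection{The limit $\gamma\to\infty$ is optimal}
On clique households, $\pi$ becomes uniform as $\gamma\to\infty$, as observed in~\cite{SS}. No process with uniform marginals mixes faster than this limit, even with unlimited memory and knowledge of the graph.

\begin{proposition}
Fix any realizations $G$ of the clique household model. Let $Y_0,\dots,Y_t$ be uniformly distributed random nodes such that consecutive nodes are equal or adjacent. If the law of $(Y_0,Y_t)$ is within total variation distance $\varepsilon$ of the uniform law on $V\times V$, then $t\ge(1-\varepsilon-o(1))T_*\log n$.
\end{proposition}
\begin{proof}
We may assume $t\le T_*\log n$. Give each node of a $k$-clique the cost $\frac12\log(k-1)$. The expected total cost of $Y_0,\dots,Y_t$ is $(1+o(1))(t+1)/T_*$.

Erase the loops from the sequence of visited communities. Two distinct nodes of every inner community of the resulting path were visited. So the total cost is at least the sum of $\log(k-1)$ over these communities. The products of $1/(k-1)$ over inner communities, summed over the self-avoiding paths with a given start and length, are bounded by $C$. So from any start, at most $C(t+1)ne^{-\sqrt{\log n}}=o(n)$ nodes can be reached at cost at most $\log n-\sqrt{\log n}$. The cost thus exceeds this value with probability at least $1-\varepsilon-o(1)$, and the claim follows by taking expectations.
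\end{proof}

\subsection{Two failures of monotonicity}
Meng and Masuda~\cite{MM} observed numerically that it can be best to discourage local moves without forbidding them. For the mixing time we have the following.

\begin{proposition}
For cliques of equal size and $\alpha=\gamma$, the infimum of $T$ over $\beta>0$ is attained, and only at points with $0<\beta<\gamma$.
\end{proposition}
\begin{proof}
We use~\eqref{eq:single}. At $\beta=0$, the product $r_k\tau_k$ equals $3-2/k$, and its logarithmic derivative in $\beta$ is $(k-2)\big(\frac{k-1}{3k-2}-\frac34\big)<0$. For $\beta\ge1$ we have $\tau_k\ge k$ and
\[
r_k=\frac12+\frac1k+\frac{(k-2)(1-\beta)^2}{k(1+x)(1+y)},
\]
so $r_k\tau_k\ge k/2+1>3-2/k$.
\end{proof}

For other communities, a stronger bias toward outward steps can slow down mixing.

\begin{proposition}\label{prop:cp}
Let every community be a $k$-clique with a perfect matching removed, with one arm per node. For all large even $k$ and $p=1$, there are $q_1<q_2$ such that $T$ is strictly larger at $q_1$ than at $q_2$.
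\end{proposition}
\begin{proof}
Take $\alpha=\beta=q=z/k$ with $z>0$ fixed, and let $k\to\infty$. Write $u^*$ for the other node of the community that is not adjacent to $u$. From an inner edge $(u,v)$, the walk exits with weight $1$, moves to $u^*$ with weight $1$, and makes a triangle step with total weight $z+o(1)$. In particular $m_H/k\to3+z$.

Suppose the walk enters at $u$. Up to an event of probability $o(1)$, it exits in $\{u,u^*\}$ only by visiting $u^*,u,u^*,\dots$ at every second step. It exits at the $j$th such visit with probability $(1+z)^{j-1}(2+z)^{-2j}+o(1)$. By symmetry, all exits outside $\{u,u^*\}$ are equally likely. So $S_H$ has eigenvalues $1,\lambda_+,\lambda_-$ with multiplicities $1,k/2-1,k/2$, where
\[
\lambda_+\to\frac1{3+3z+z^2},\qquad\lambda_-\to-\frac1{5+5z+z^2}.
\]

We use Lemma~\ref{lem:tree} and its notation. All branches have the same return probability $\rho$, and $\rho/(1-\rho^2)=U_{aa}=\operatorname{tr}(U)/k$ reads
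\begin{equation}\label{eq:cp}
\frac{\rho}{1-\rho^2}=\frac1{k(1-\rho)}+\frac12\Big(\frac{\lambda_+}{1-\rho\lambda_+}+\frac{\lambda_-}{1-\rho\lambda_-}\Big)+o(1).
\end{equation}
This keeps $\rho$ bounded away from $1$. The $k-2$ equal numbers $\Theta_{ab}$ with $b\notin\{a,a^*\}$ have sum
\[
(1-\rho)^2\Big(\frac1{1-\rho}-\frac{\lambda_+}{1-\rho\lambda_+}\Big)+o(1),
\]
and $\cI/k$ is this sum times $\log k$, up to $O(1)$. Hence
\[
T\log k=(3+z)\frac{1-\rho\lambda_+}{(1-\rho)(1-\lambda_+)}+o(1),
\]
and the main term increases with $\rho$.

For $z=1/2$ we have $\lambda_+\to4/19$ and $\lambda_-\to-4/31$. Then~\eqref{eq:cp} gives $\rho\le(3/2+\rho)/31+o(1)$, so $\rho\le1/20+o(1)$ and $\limsup_k T\log k\le14/3$. On the other hand, $\rho\ge S_H(a,a)$. If we let $k\to\infty$ and then $z\to0$, then $S_H(a,a)\to1/15$ and $\lambda_+\to1/3$. In this limit $T\log k$ is at least $33/7>14/3$. So we can take $q_1=z/k$ with $z$ small, and $q_2=1/(2k)$.
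\end{proof}

\section{Proof of Theorem~\ref{thm:cutoff}}\label{sec:cutoff}
Put $h=1/T$. We first show that on a random tree of communities, the walk spreads over about $e^{ht}$ states in $t$ steps. We then transfer this to $G$, simultaneously for all starting edges, and finish by using expansion.

We use three standard facts about the configuration model $G'$ with bounded degrees that are at least three.
\begin{itemize}
\item The probability that it is simple and triangle-free is bounded away from zero~\cite{Bol}.
\item W.h.p.\ every set $W$ of at most $n/2$ vertices has at least $c|W|$ outgoing edges~\cite{BKW}.
\item It converges locally in probability to the corresponding branching process~\cite{vdH}. Here we keep the community types and arm labels as marks.
\end{itemize}
By the first fact we may drop the conditioning. On the resulting multigraph, we give weight $\beta$ only to triangles inside communities, so that~\eqref{eq:rev} still holds.

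\subsection{Conductances}
\begin{lemma}\label{lem:kappa}
Equation~\eqref{eq:rec} has exactly one solution that lies between two positive constants. It is homogeneous of degree one in $L$, and nondecreasing in the quadratic forms $L_H$.
\end{lemma}
\begin{proof}
The right-hand side of~\eqref{eq:rec} is a monotone continuous map of the values $\kappa(\omega_b)$. It decreases every large constant, as we see by taking $V_b=0$ for $b\neq a$. It sends a small constant $\delta$ to $(k_H-1+o(1))\delta>\delta$. Iterating from a large constant therefore gives a solution, which is monotone in $L$.

Let $\kappa,\hat\kappa$ be two solutions and suppose that $\lambda=\sup\hat\kappa/\kappa>1$. The minimizer $V$ for $\kappa(\omega)$ satisfies $\kappa(\omega)=(L_HV)_a$. By Cauchy--Schwarz, $V^\top L_HV\ge\kappa(\omega)^2/L_H(a,a)\ge c\kappa(\omega)$. Using $V$ as a test vector,
\[
\hat\kappa(\omega)\le\lambda\kappa(\omega)-(\lambda-1)V^\top L_HV\le\big(\lambda-c(\lambda-1)\big)\kappa(\omega)
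\]
for all $\omega$, a contradiction. This proves uniqueness, which implies homogeneity.
\end{proof}

For an arm $a$ of a community in a tree, let $\kappa_a'$ be the conductance of the branch with root arm $a$ that contains this community. We have $1/\Gamma_{aa}=\min\{V^\top(L_H+D)V:V_a=1\}$ and $\Gamma D\mathbf 1=\mathbf 1$. Hence
\begin{equation}\label{eq:diag}
\Gamma_{aa}=\frac1{\kappa_a+\kappa_a'},\qquad\Theta_a=\kappa_a(1-\kappa_a\Gamma_{aa})=\frac{\kappa_a\kappa_a'}{\kappa_a+\kappa_a'}.
\end{equation}
The first identity is equivalent to~\eqref{eq:rec}.

\subsection{Contraction}
\begin{lemma}\label{lem:gap}
We have $\|P^tf\|\le Ce^{-ct}\|f\|$ in $\ell^2(w)$ on every tree of communities. W.h.p.\ the same holds on $G$ for all $f$ with $\bar\pi(f)=0$. Consequently,
\begin{equation}\label{eq:heat}
P^t(e,e')\le Ce^{-ct}\ \text{ on trees},\qquad P^t(e,e')\le Ce^{-ct}+C/n\ \text{ on }G.
\end{equation}
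\end{lemma}
\begin{proof}
We first show that for some $\delta>0$, w.h.p.\ every two-coloring of the nodes of $G$ has more than $\delta n$ monochromatic edges. Let $N\ge3n$ be the number of arms, and let $o_\delta(1)$ denote quantities that vanish as $\delta\to0$. At most $2^ne^{o_\delta(1)n}$ colorings are proper on all but $\delta n$ communities. For a given coloring, the number of pairings with at most $\delta n$ monochromatic pairs is at most
\[
\sum_{j\le\delta n}\binom N{2j}(2j-1)!!\,(N/2-j)!\le e^{o_\delta(1)n}(N/2)! .
\]
There are $(N-1)!!\ge2^{N/2}(N/2)!/N$ pairings in total, so a union bound proves the claim.

The communities are connected and bounded. So $G$ is w.h.p.\ an expander, and trees of communities have isoperimetric constant at least $c$. We claim the same for the graph $G^{(2)}$ that joins the endpoints of walks of length two.

Suppose that a finite nonempty set $W$, containing at most half of the nodes, has at most $\eta|W|$ boundary edges in $G^{(2)}$. Let $W'$ be the set of nodes with a neighbor in $W$. At most $C\eta|W|$ edges lead from $W'$ to the complement of $W$. They include all boundary edges of $W\cup W'$ and of $W\cap W'$. On a tree of communities this is impossible for small $\eta$. On $G$, it forces $W\cap W'$ and the complement of $W\cup W'$ to have size at most $C\eta|W|$. The coloring defined by $W$ then has at most $C\eta n$ monochromatic edges, which is again impossible for small $\eta$.

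Let $\mathcal E(f)$ be the sum of $(f(e)-f(e'))^2$ over all pairs whose targets are joined by a walk of length two. This includes pairs with equal targets. Choose one edge $e_v$ with target $v$ for each node, and apply Cheeger's inequality on $G^{(2)}$ to $v\mapsto f(e_v)$. This gives $\|f\|^2\le C\mathcal E(f)$ for $f$ as in the statement. Every allowed transition has probability at least $c$. So both members of such a pair are reached in three steps, with probability at least $c$, from an edge that points to the middle node of the walk. Hence
\[
\|f\|^2-\|P^3f\|^2=\frac12\sum_{e_0,e,e'}w(e_0)P^3(e_0,e)P^3(e_0,e')(f(e)-f(e'))^2\ge c\|f\|^2 .
\]
Iterating proves the lemma.
\end{proof}

\subsection{The walk on a tree of communities}
Let $\rho(\omega)$ be the probability that the walk, having entered the branch $\omega$ through its root arm, ever leaves it. If we join two copies of $\omega$, the expected number of visits to the starting edge is $1/(1-\rho(\omega)^2)$. So $\rho\le1-c$ by~\eqref{eq:heat}. By~\eqref{eq:heat} again, the first $R$ generations of $\omega$ determine $\rho(\omega)$ up to an error $Ce^{-cR}$.

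At a given community, define $\rho_a,\rho_a'$ in the same way as $\kappa_a,\kappa_a'$. Put $S=S_H$, $\varrho=\diag(\rho_a)$ and $U=(I-S\varrho)^{-1}S$. Then $U_{ab}$ is the expected total number of exits through $b$ after an entrance through $a$. In particular $U_{aa}=\rho_a'/(1-\rho_a\rho_a')$, and the last exit is through $b$ with probability $U_{ab}(1-\rho_b)$.

For states $e,f$, consider the path in the universe tree between their communities. Let $\Lambda(e,f)$ be the sum of $-\log Q_{ab}$ over its inner communities, where $a$ and $b$ are the arms through which the path enters and leaves.

\begin{lemma}\label{lem:tree}
On every tree of communities the following hold.
\begin{enumerate}
\item We have $\kappa=2(1-\rho)/(1+\rho)$ and $\Theta_{ab}=(1-\rho_a)U_{ab}(1-\rho_b)\in[c,C]$.
\item The walk from $e$ ever visits $f$ with probability at most $C\exp(-\Lambda(e,f))$.
\item At most $C(t+1)\exp(u)$ states $f$ within $t$ steps of $e$ satisfy $\Lambda(e,f)\le u$.
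\end{enumerate}
\end{lemma}
\begin{proof}
Let $\hat\kappa=2(1-\rho)/(1+\rho)$ and $\hat D=\diag(\hat\kappa_a)$. Then
\[
L_H+\hat D=4(I+S)^{-1}(I-S\varrho)(I+\varrho)^{-1},\qquad(L_H+\hat D)^{-1}=\tfrac14(I+\varrho)\big(I+U(I+\varrho)\big).
\]
The diagonal entries of the inverse are
\[
\frac{(1+\rho_a)(1+\rho_a')}{4(1-\rho_a\rho_a')}=\frac1{\hat\kappa_a+\hat\kappa_a'}.
\]
So $\hat\kappa$ solves~\eqref{eq:rec} and equals $\kappa$. The off-diagonal entries give the formula for $\Theta_{ab}$. The bounds follow from $U_{ab}\ge S(a,b)$ and $\rho\le1-c$.

For a directed arm $x$, let $g(x)$ be the probability that the walk from $x$ eventually stays in the branch into which $x$ points. Suppose that $x$ enters a community through $a$ and that $y$ leaves it through $b\neq a$. Then $g(x)=\Theta_a/(1-\rho_a)\in[c,1]$, and the strong Markov property gives
\[
\PP_x(\text{visit }y)\,g(y)=U_{ab}(1-\rho_b)=g(x)Q_{ab}.
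\]
Multiplying along the path from $e$ to $f$ proves (b). Finally, $\sum_{b\ne a}Q_{ab}=1$ implies that the sum of $\exp(-\Lambda(e,f))$ over the states $f$ at a given universe distance from $e$ is at most $C$. This gives (c).
\end{proof}

Let $Q^{(R)}$ be the value of $Q$ at a community after everything beyond universe distance $R$ has been replaced by fixed branches. By part (a),
\begin{equation}\label{eq:local}
|\log Q_{ab}-\log Q^{(R)}_{ab}|\le Ce^{-cR}.
\end{equation}

\begin{lemma}\label{lem:lln}
Join two independent random branches and start the walk on the joining edge, directed into the first branch. For every $\varepsilon>0$ there are $c,C>0$ such that, averaging over the tree and the walk,
\[
\PP\big(|\Lambda(\bar X_0,\bar X_t)-ht|>\varepsilon t\big)\le Ce^{-ct}.
\]
\end{lemma}
\begin{proof}
Consider the local limit of the stationary walk on $G$. Its first community has type $H$ with probability $\nu_Hm_H/\bar m$ and carries independent random branches, and $\bar X_0$ is chosen in it proportionally to $w$. Conditioning on $\bar X_0$ being an arm gives the setting of the lemma. This event has positive probability, so it suffices to treat the stationary walk.

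\emph{Step 1: a local approximation.} Fix a large $R$ and let $R\le j\le t-R$. Suppose that $\bar X_j$ enters a community through an arm $a$, that this community was not visited in the previous $R$ steps, and that $\bar X_{j+R}$ lies in the branch attached to an arm $b\ne a$. In this case put $\phi_j=-\log Q^{(R)}_{ab}$, and otherwise put $\phi_j=0$.

Call $j$ exceptional if the community of $\bar X_j$ is visited at a time $j'\in[0,t]$ with $|j-j'|\ge R$. Let $N_t$ be the number of exceptional times. Index each term of $\Lambda(\bar X_0,\bar X_t)$ by the time at which its community is first entered. By~\eqref{eq:local},
\[
\Big|\Lambda(\bar X_0,\bar X_t)-\sum_j\phi_j\Big|\le Ce^{-cR}t+C(R+N_t).
\]

Each exceptional time is an endpoint of a time interval of length at least $R$ that starts and ends in the same community. By the Vitali covering lemma, some disjoint family of such intervals has total length at least $N_t/6$. By~\eqref{eq:heat} and the Markov property, a given disjoint family of total length $u$ occurs with probability at most $e^{-cu}$, with $c$ independent of large $R$. A family has at most $2t/R$ endpoints, so there are at most $Ce^{o_R(1)t}$ families. Thus for every $\varepsilon'>0$ and all large $R$, the probability that $N_t>\varepsilon't$ is exponentially small in $t$.

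\emph{Step 2: the mean.} By~\eqref{eq:rev}, given $\bar X_j=e$, the reversed past is a walk started from $-e$, independent of the future. If $e$ enters through $a$, this reversed walk never returns with probability $1-\rho_a$. So by stationarity and Lemma~\ref{lem:tree}(a),
\[
\lim_{R\to\infty}\E\phi_j=-\frac1{\bar m}\,\E\sum_{a\ne b}(1-\rho_a)U_{ab}(1-\rho_b)\log Q_{ab}=h .
\]

\emph{Step 3: concentration.} The variable $\phi_j$ is a bounded function of the window $(\bar X_{j-R},\dots,\bar X_{j+R})$ and of a bounded neighborhood. We define it on $G$ too, as zero if this neighborhood contains a cycle of $G'$. Fix $G$ as in Lemma~\ref{lem:gap}, start from $\bar\pi$, and let $\psi_j=\phi_j-\E_G\phi_j$.

The windows form a stationary Markov chain. Its kernel $W$ satisfies $\|W^s-\Pi\|\le Ce^{-c(s-2R)}$, where $\Pi$ projects onto the constants. Given $0<|\lambda|\le1$, choose $s$ such that this norm is at most $\lambda^2$. Let $M$ be multiplication by $e^{\lambda\psi/2}$. Then
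\[
\|MW^sM\|\le\E_Ge^{\lambda\psi}+C\lambda^2\le e^{C\lambda^2},\qquad\text{so}\qquad\E_G\exp\Big(\lambda\sum_{i=0}^l\psi_{j+is}\Big)\le Ce^{C\lambda^2l}.
\]
Apply Markov's inequality with $\lambda=\pm c\varepsilon'$ to each residue class modulo $s$. This shows that $|\sum_j\psi_j|>\varepsilon't$ has probability exponentially small in $t$, uniformly in $n$. Now let $n\to\infty$ with $t$ fixed. By local convergence in probability, $\E_G\phi_j\to\E\phi_j$, and the bound passes to the tree. Taking $\varepsilon'$ small and $R$ large completes the proof.
\end{proof}

\subsection{From the tree to the graph}
Fix $0<\varepsilon<h$, and let $t$ be such that $t/\log n$ converges to a positive constant. Put
\[
s=\lceil(\log n)^{1/2}\rceil,\qquad s'=\lceil(\log n)^{3/4}\rceil,\qquad\zeta=n^{-1}+e^{-(h-\varepsilon)t}.
\]
Fix a community $v_0$, and reveal the pairings of all arms of communities at distance less than $s$ from it in $G'$. Let $\cB$ be the set of communities found, so that $|\cB|\le e^{Cs}=n^{o(1)}$. We call its unpaired arms \emph{free} and regard them as outgoing directed edges. Conditioning on $\cB$ means conditioning on the revealed pairs. The rest of the pairing is then uniform.

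A path $\xi=(\xi_0,\dots,\xi_t)$ that starts at a free arm $y$ is \emph{outward} if none of its states lies in $\cB$. Its \emph{neighborhood} consists of all pairs of arms incident to the communities that are within distance $R$ of $\xi$ in $G'\setminus\cB$. An outward path is \emph{good} if
\begin{itemize}
\item its neighborhood is a tree in $G'$ that is attached to $\cB$ only by $y$, and
\item $|\Lambda(\xi_0,\xi_t)-ht|\le\varepsilon t$ in every tree of communities that contains this neighborhood.
\end{itemize}
By~\eqref{eq:local}, $\Lambda(\xi_0,\xi_t)$ varies by at most $Ce^{-cR}t+CR$ between such trees. We fix $R$ so that this is at most $\varepsilon t/2$ for large $n$. Given $G$, define for the walk started from $y$
\[
\delta(y)=\PP_y(\text{outward but not good}),\qquad\mu_y(f)=\PP_y(\text{good},\ \bar X_t=f).
\]

\begin{lemma}\label{lem:mom}
There is $\eta>0$ such that, for fixed $l$, large $n$ and distinct free arms $y_1,\dots,y_l$,
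\[
\E\Big[\prod_{i=1}^l\delta(y_i)\,\Big|\,\cB\Big]\le n^{-\eta l},\qquad\E\Big[\prod_{i=1}^l\sum_f\mu_{y_i}(f)^2\,\Big|\,\cB\Big]\le n^{o(1)}\zeta^l ,
\]
uniformly in $\cB$ and in the arms.
\end{lemma}
\begin{proof}
Both expectations are probabilities for independent walks on the same graph. We generate the walks and their neighborhoods one after another, pair arms when they are first needed, and stop a walk if it returns to $\cB$. Call a new pair a \emph{collision} if it leads to a community seen before, including those in $\cB$.

There are $O(\log n)$ new pairs, and $n^{o(1)}$ communities are seen. So, given the past, a walk produces a collision with probability at most $n^{-1+o(1)}$. A new pair leads to an unseen community with a given type and entrance arm with at most $1+o(1)$ times the corresponding probability in a random branch. Therefore any collision-free outcome of an exploration from an unpaired free arm has at most $n^{o(1)}$ times its probability in a random branch.

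For the first bound, run one walk from each $y_i$. Abandon it at its first collision, and skip $y_i$ if it is already paired. A collision uses up at most one further $y_i$, so at least $l/2$ walks are run. On the event in question, each of them is abandoned, or is outward and not good. Given the past, this has probability at most $n^{o(1)}(n^{-1}+e^{-ct})$, by Lemma~\ref{lem:lln} with $\varepsilon/2$. This proves the first bound.

For the second bound, run two walks from each $y_i$, and abandon both at their first collision. The event is that, for every $i$, both walks are good and have the same endpoint. A collision with $\cB$ excludes this event, so we may assume that $y_i$ is unpaired when its turn comes. Given the past, its walks are abandoned with probability at most $n^{-1+o(1)}$. On a tree, given that the first walk is good, the second reaches its endpoint with probability at most $Ce^{-(h-\varepsilon)t}$, by Lemma~\ref{lem:tree}(b). So each $i$ contributes a factor of at most $n^{o(1)}\zeta$.
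\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cutoff}]
Call a free arm $y$ \emph{typical} if $\delta(y)\le n^{-\eta/2}$ and $\sum_f\mu_y(f)^2\le n^\varepsilon\zeta$. There are $n$ choices of $v_0$, and for each there are $n^{o(1)}$ choices of $l$ free arms. Take $l$ fixed and large. By Lemma~\ref{lem:mom} and Markov's inequality, w.h.p.\ every $v_0$ has at most $2l$ free arms that are not typical. Fix such a graph that also satisfies Lemma~\ref{lem:gap}. All estimates below are uniform in $v_0$ and in the starting state $e$ in $v_0$.

By~\eqref{eq:heat}, the walk visits $\cB$ during $[s',s'+t]$ with probability at most
\[
C(t+1)e^{Cs}(e^{-cs'}+1/n)=o(1).
\]
It can leave $\cB$ only through a free arm, and not before time $s$. So it uses a free arm that is not typical by time $s'$ with probability at most $Cl(e^{-cs}+s'/n)=o(1)$. It starts an outward path that is not good from a typical arm by time $s'$ with probability at most $s'n^{-\eta/2}$. Considering the last departure from $\cB$ up to time $s'$, we find that the event
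\[
\mathcal A=\big\{\text{for some }j\le s',\ \bar X_j\text{ is a typical free arm and }(\bar X_j,\dots,\bar X_{j+t})\text{ is good}\big\}
\]
has probability $1-o(1)$.

Let $\theta<T$. Take $t=t_n-s'$, and choose $\varepsilon$ with $\theta(h+\varepsilon)<1$. Lift the good paths from a free arm to the tree of communities that covers $G$. By Lemma~\ref{lem:tree}(c), they have at most $C(t+1)e^{(h+\varepsilon)t}$ endpoints. So on $\mathcal A$, the state $\bar X_{t_n}$ belongs to a set that is determined by $G$ and $v_0$ and has size at most
\[
e^{C(s+s')}(t+1)e^{(h+\varepsilon)t}=o(n).
\]
This set has $\bar\pi$-measure $o(1)$, and its set of targets has $\pi$-measure $o(1)$. This proves the lower bound for edges and for nodes.

Let $\theta>T$. Take $t=\lceil\log n/(h-\varepsilon)\rceil$, so that $\zeta\le2/n$. The measure $\mu=\PP_e(\mathcal A,\bar X_{s'+t}\in\cdot)$ has mass $1-o(1)$, and
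\[
\mu\le\sum_{j\le s'}\sum_{y\text{ typical}}P^j(e,y)\,\mu_yP^{s'-j}.
\]
For typical $y$, the density of $\mu_y$ with respect to $\bar\pi$ has $L^2(\bar\pi)$-norm at most $Cn^{\varepsilon/2}$. Applying $P$ does not increase this norm. So the density of $\mu$ has norm at most $Cs'n^{\varepsilon/2}$. Let $c_0$ be the rate in Lemma~\ref{lem:gap}, which does not depend on $\varepsilon$. After $\lceil(\varepsilon/c_0)\log n\rceil$ further steps, the total variation distance to $\bar\pi$ is $o(1)$. For small $\varepsilon$ the total time is less than $t_n$. The distance is nonincreasing in time and under projection to the nodes, which proves the upper bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:ray}}\label{sec:ray}
Changing $L$ changes both the flows $\Theta_{ab}$ and the probabilities $Q_{ab}$. We first use Gibbs' inequality to keep the probabilities fixed. What remains is a function of finitely many variables at one community, and we show that all its partial derivatives are nonnegative.

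At a community, define the Green metric on its arms by
\[
\ell_{ab}=\log\frac{\sqrt{\Gamma_{aa}\Gamma_{bb}}}{\Gamma_{ab}} .
\]
Since $L_H$ is a Laplacian, $\Gamma$ is the Green function of an irreducible continuous-time chain on the arms, killed at rates $\kappa_a$. This chain hits $b$ from $a$ with probability $\Gamma_{ab}/\Gamma_{bb}$. Hence $\Gamma_{ab}\Gamma_{ii}\ge\Gamma_{ai}\Gamma_{ib}$, that is,
\begin{equation}\label{eq:tri}
\ell_{ab}\le\ell_{ai}+\ell_{ib}.
\end{equation}

\begin{lemma}\label{lem:gibbs}
Let $\tilde L$ be another family of Laplacians, with flows $\tilde\Theta$ on the same random tree, and let $\ell$ be the Green metric of $L$. Then
\[
\cI(\tilde L)\le\E\sum_{a\ne b}\tilde\Theta_{ab}\,\ell_{ab},
\]
with equality if $\tilde L=L$.
\end{lemma}
\begin{proof}
Gibbs' inequality for each row of $\tilde Q$ gives $\cI(\tilde L)\le-\E\sum_{a\ne b}\tilde\Theta_{ab}\log Q_{ab}$, with equality if $\tilde L=L$. By~\eqref{eq:diag}, $Q_{ab}=\Gamma_{ab}\kappa_b/(\Gamma_{aa}\kappa_a')$. As $\tilde\Theta$ is symmetric,
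\[
-\sum_{a\ne b}\tilde\Theta_{ab}\log Q_{ab}=\sum_{a\ne b}\tilde\Theta_{ab}\ell_{ab}+\sum_a\frac{\tilde\kappa_a\tilde\kappa_a'}{\tilde\kappa_a+\tilde\kappa_a'}\log\frac{\kappa_a'}{\kappa_a}.
\]
Summing over the arms biases the type by $k_H$. So the expectation of the last sum is $\sum_H\nu_Hk_H$ times the expectation of its summand for two independent random branches. The summand changes sign when the branches are exchanged, so this expectation is zero.
\end{proof}

Now fix the community and the numbers $\kappa_a$ and $\ell_{ab}$. For $\sigma>0$ and a positive vector $x$, put
\[
D_x=\diag(x),\qquad M(\sigma,x)=D_x-D_x(\sigma L_H+D_x)^{-1}D_x,\qquad\Phi(\sigma,x)=-\sum_{a,b}\ell_{ab}M_{ab}(\sigma,x).
\]
Since $\ell_{aa}=0$, the sum in Lemma~\ref{lem:gibbs} for $\tilde L_H=\sigma_HL_H$ is $\Phi(\sigma_H,\tilde\kappa)$.

\begin{lemma}\label{lem:der}
All partial derivatives of $\Phi$ at $(1,\kappa)$ are nonnegative.
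\end{lemma}
\begin{proof}
The matrix $K=\Gamma D$ is stochastic and reversible with respect to $(\kappa_a)$. At $(1,\kappa)$, differentiation gives
\[
\partial_{x_i}M_{ab}=(I-K)_{ia}(I-K)_{ib},\qquad\partial_\sigma M=D\Gamma L_H\Gamma D=D(K-K^2).
\]
The first formula and~\eqref{eq:tri} give
\[
\partial_{x_i}\Phi=\sum_{a,b}K_{ia}K_{ib}(\ell_{ai}+\ell_{ib}-\ell_{ab})\ge0 .
\]
The matrix $D(K-K^2)$ has zero row and column sums, so the terms $\log\Gamma_{aa}$ and $\log\Gamma_{bb}$ do not contribute to $\partial_\sigma\Phi$. With $\hat\Gamma=K\Gamma$ we obtain
\[
\partial_\sigma\Phi=\sum_{a,b}\kappa_a\kappa_b(\Gamma_{ab}-\hat\Gamma_{ab})\log\Gamma_{ab}.
\]
The rows of $\Gamma$ and of $\hat\Gamma$ are probability densities with respect to $(\kappa_b)$. By Gibbs' inequality, and then by convexity of $u\mapsto u\log u$,
\begin{align*}
\sum_{a,b}\kappa_a\kappa_b\hat\Gamma_{ab}\log\Gamma_{ab}&\le\sum_{a,b}\kappa_a\kappa_b\hat\Gamma_{ab}\log\hat\Gamma_{ab}\\
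&\le\sum_{a,i,b}\kappa_aK_{ai}\kappa_b\Gamma_{ib}\log\Gamma_{ib}=\sum_{i,b}\kappa_i\kappa_b\Gamma_{ib}\log\Gamma_{ib}.
\end{align*}
Hence $\partial_\sigma\Phi\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ray}]
Let $\tilde L_H=\sigma_HL_H$, and suppose first that $1-\delta\le\sigma_H\le1$ for all $H$, with $\delta\le1/2$. By Lemma~\ref{lem:kappa}, $(1-\delta)\kappa\le\tilde\kappa\le\kappa$. Lemmas~\ref{lem:gibbs} and~\ref{lem:der} and Taylor's formula give
\begin{equation}\label{eq:step}
\cI(\tilde L)\le\E\,\Phi(\sigma_H,\tilde\kappa)\le\E\,\Phi(1,\kappa)+C\delta^2=\cI(L)+C\delta^2 .
\end{equation}
The constant $C$ can be kept fixed when each $L_H$ ranges over a compact set of positive multiples of a given Laplacian. Indeed, the conductances and the entries of $\Gamma$ then stay between two positive constants.

For arbitrary $\sigma_H\le1$, pass from $L$ to $\tilde L$ through the families $(\sigma_H^{j/l}L_H)_H$, $j=0,\dots,l$. Each step satisfies~\eqref{eq:step} with $\delta=O(1/l)$, so $\cI(\tilde L)\le\cI(L)+O(1/l)$. Letting $l\to\infty$ gives $\cI(\tilde L)\le\cI(L)$.

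Finally, multiplying all $L_H$ by one constant multiplies $\kappa$ and $\Theta$ by that constant and leaves $Q$ unchanged. So $\cI$ is homogeneous of degree one. Dividing all $\sigma_H$ by their maximum gives the upper bound in the theorem. Exchanging $L$ and $\tilde L$ gives the lower bound.
\end{proof}

\section{Conclusion and discussion}
We have found the mixing time of the node2vec random walk on random household models for all positive parameters. The stationary distribution depends on how long the walk stays in a community, and the mixing time depends in addition on the response matrix. Through the Rayleigh law, a comparison of these small matrices becomes a comparison of mixing times. For cliques this supports the usual reading of $p$ and $q$, and Proposition~\ref{prop:cp} shows that this reading depends on the shape of the communities.

Some cases remain open. For cliques of mixed sizes we have not proved monotonicity in $\alpha$ when $\beta>\gamma$, or in $\gamma$ when $\alpha>\max\{2\beta,\gamma\}$. There the resistances and the sojourn times can move in opposite directions, although~\eqref{eq:compare} still applies. Our communities are bounded and have at least three arms, and we have not determined the width of the cutoff window.

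Theorem~\ref{thm:ray} multiplies each Laplacian by a scalar. It would be interesting to know for which communities the entropy flow is monotone in each conductance separately.

\end{document}
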